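# The Exact Cost of Averaged Residuals in Model Averaging for Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Under heteroscedasticity, Mallows model averaging needs the error variances, which can be estimated from the residuals of the averaged fit itself. This article determines what doing so costs. Rules of this kind are classified by one number $\gamma$. Suppose that the candidate smoothers have bounded norms and vanishing leverages, that the errors are independent and sub-Gaussian, and that the number of candidates is of smaller order than the oracle risk. Then the worst limiting ratio of loss to oracle loss, over all stationary points, is exactly $1+\gamma^2/\{4(1-\gamma)\}$ for $\gamma<1$, and is infinite for $\gamma\ge1$. The averaged-residual criterion of Zhang and Wang has $\gamma=4$, generalized cross-validation has $\gamma=1$, and a convex criterion of Rice's type has $\gamma=0$. The lower bounds come from averaging many undersmoothed partially linear models with independent uniform covariates.

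**Keywords:** Asymptotic optimality; Heteroscedasticity; Leverage; Model averaging; Partially linear model

## 1 Introduction

A partially linear model (PLM) lets some covariates act linearly and leaves the effect of the others unspecified. The user must decide which covariates to include and which to smooth. Zhang & Wang (2019) handled both decisions by averaging the kernel estimators of Speckman (1988), with weights that minimize a Mallows-type criterion. Under heteroscedasticity, this criterion contains all $n$ error variances.

The variances are usually estimated from the residuals of one large model (Hansen, 2007; Liu & Okui, 2013). When the structure is uncertain, there is no obvious such model. In their Remark 2, Zhang and Wang suggested using the residuals of the averaged fit instead, and stated that optimality is retained under their conditions. (We follow the numbering of their working paper.) Zhao et al. (2016) studied the same device for linear regression. If $e_i(\mathbf w)$ and $\rho_i(\mathbf w)$ are the residuals and leverages of the fit with weights $\mathbf w$, the criterion becomes

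$$\sum_{i=1}^n\{1+2\rho_i(\mathbf w)\}\,e_i^2(\mathbf w).\tag{1}$$

This is a cubic in $\mathbf w$ and need not be convex, so an optimizer may return only a stationary point. Moreover, $1+2\rho$ is one of several classical penalizing functions that agree to first order. For choosing a bandwidth, they are asymptotically equivalent (Rice, 1984; Härdle et al., 1988). We ask how much a stationary point of (1) can lose, and whether this equivalence survives averaging over structures.

The equivalence fails, even when every leverage tends to zero. Smoothers built on different covariates use different neighbours, but all of them use the observation itself. Averaging them dilutes the off-diagonal entries and preserves the diagonal. The second-order term of the penalizing function can then affect the loss at first order. We bound the resulting loss at every stationary point, and show that the bound is attained in an ordinary random design. Among the classical functions, only that of Rice (1984) is always optimal under our conditions.

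Earlier optimality theory for heteroscedastic averaging includes Hansen & Racine (2012), Liu & Okui (2013) and Zhang & Wang (2019). The conditions of the last paper force the leverages to be $O(n^{-1/2})$, and we show that the effect is absent there. Let $S_n$ be the number of candidates and $\xi_n$ the oracle risk. Zhang (2021) and Peng (2025) proved optimality of least squares averaging under four moments and $S_n^2=o(\xi_n)$. Bellec (2018) and Peng (2026) obtained optimal aggregation rates for affine estimators. These four papers treat criteria that are quadratic in the weights. Bellec et al. (2025) found a different failure of generalized cross-validation, for subsample ensembles with dimension proportional to $n$. We know of no earlier feasible criterion proved optimal for bounded linear smoothers and sub-Gaussian errors with unknown, unequal variances, assuming only $S_n=o(\xi_n)$ and vanishing leverages.

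Section 2 defines the rules and gives the upper bounds. Section 3 gives the matching lower bounds and compares other methods. Section 4 concludes, and the Appendices contain the proofs.

## 2 Model Averaging with Averaged Residuals

### 2.1 Model and estimators

We observe $y_i=\mu_i+\epsilon_i$, $i=1,\dots,n$, where $\epsilon_i=\sigma_i\zeta_i$ and the $\zeta_i$ are independent with mean zero and variance one. The covariates are non-random and $\boldsymbol\mu$ is arbitrary. Everything may depend on $n$.

The $s$th of $S_n$ candidate PLMs has $p_s$ linear covariates, collected in $\mathbf X_{(s)}$, and $q_s$ nonparametric covariates. Let $\mathbf K_{(s)}$ be the Nadaraya–Watson matrix of the latter, with a nonnegative product kernel and a non-random bandwidth $h_s$. Let $\widetilde{\mathbf P}_{(s)}$ be the orthogonal projection onto the columns of $(\mathbf I-\mathbf K_{(s)})\mathbf X_{(s)}$. Speckman's estimator is

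$$\widehat{\boldsymbol\mu}_{(s)}=\mathbf P_{(s)}\mathbf y,\qquad \mathbf P_{(s)}=\mathbf K_{(s)}+\widetilde{\mathbf P}_{(s)}(\mathbf I-\mathbf K_{(s)}).$$

For $\mathbf w\in\mathbb R^{S_n}$, put $\mathbf P(\mathbf w)=\sum_sw_s\mathbf P_{(s)}$, denote its diagonal entries by $\rho_i(\mathbf w)$, and let $\mathbf u(\mathbf w)=\sum_sw_s(\widehat{\boldsymbol\mu}_{(s)}-\boldsymbol\mu)$. Weights are chosen from the unit simplex $\mathcal W$, whose vertices are $\mathbf w_s^o$. For $\mathbf w\in\mathcal W$, the residual vector is $\mathbf e(\mathbf w)=\mathbf y-\mathbf P(\mathbf w)\mathbf y=\boldsymbol\epsilon-\mathbf u(\mathbf w)$ and the loss is $L_n(\mathbf w)=\|\mathbf u(\mathbf w)\|^2$.

Define the bilinear forms

$$R_n(\mathbf w,\mathbf v)=\mathrm E\{\mathbf u(\mathbf w)^{\mathrm T}\mathbf u(\mathbf v)\},\qquad \Delta_n(\mathbf w,\mathbf v)=\sum_i\sigma_i^2\rho_i(\mathbf w)\rho_i(\mathbf v).$$

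We write one argument when the two coincide. Thus $R_n(\mathbf w)$ is the risk, and $\Delta_n(\mathbf w)$ is the part of the variance that comes from the diagonal of $\mathbf P(\mathbf w)$. Let

$$\xi_n=\inf_{\mathbf w\in\mathcal W}R_n(\mathbf w),\qquad \theta_n=\sup_{\mathbf w\in\mathbb R^{S_n}:\,R_n(\mathbf w)>0}\frac{\Delta_n(\mathbf w)}{R_n(\mathbf w)}\in[0,1].$$

The *loss ratio* of $\widehat{\mathbf w}$ is $L_n(\widehat{\mathbf w})/\inf_{\mathcal W}L_n$. Asymptotic optimality means that it tends to one in probability. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

### 2.2 Weight choice rules

Averaged residuals can be used in two ways. The first is to minimize

$$T_\phi(\mathbf w)=\sum_i\phi\{\rho_i(\mathbf w)\}e_i^2(\mathbf w),\tag{2}$$

where $\phi$ is three times continuously differentiable near zero, $\phi(0)=1$ and $\phi'(0)=2$.

The second is to estimate the variances at the current weights $\mathbf w$, minimize the quadratic criterion

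$$\widehat C(\mathbf v\mid\mathbf w)=\|\mathbf e(\mathbf v)\|^2+2\sum_ib\{\rho_i(\mathbf w)\}e_i^2(\mathbf w)\rho_i(\mathbf v)\tag{3}$$

over $\mathbf v\in\mathcal W$, and repeat. Here $b$ is a leverage correction of the kind studied by MacKinnon & White (1985).

To cover both, we call a *rule* any pair of functions that are continuous near zero and satisfy $a(\rho)=1+a_1\rho+O(\rho^2)$ and $b(\rho)=1+b_1\rho+O(\rho^2)$. A *solution* is any $\widehat{\mathbf w}\in\mathcal W$ with $F(\widehat{\mathbf w},\mathbf v)\ge0$ for all $\mathbf v\in\mathcal W$, where

$$F(\mathbf w,\mathbf v)=\sum_i\Big[b\{\rho_i(\mathbf w)\}e_i^2(\mathbf w)\rho_i(\mathbf v-\mathbf w)-a\{\rho_i(\mathbf w)\}e_i(\mathbf w)u_i(\mathbf v-\mathbf w)\Big].$$

This is observable, since $\mathbf u(\mathbf v-\mathbf w)=\mathbf P(\mathbf v-\mathbf w)\mathbf y$. Solutions exist by Brouwer's theorem once the leverages are small.

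For $(a,b)=(\phi,\phi'/2)$, the solutions are the stationary points of (2) on $\mathcal W$, including all local minimizers. For $a=1$, they are the fixed points of (3). The *index* of the rule is

$$\gamma=2+a_1-b_1,$$

which equals $4-\phi''(0)/2$ for criterion (2). Table 1 lists the familiar cases.

**Table 1: Indices of weight choice rules**

| Rule | Function | $\gamma$ |
|---|---|---|
| Criterion (1), Shibata's function | $\phi=1+2\rho$ | 4 |
| Akaike's information criterion | $\phi=e^{2\rho}$ | 2 |
| Final prediction error | $\phi=(1+\rho)/(1-\rho)$ | 2 |
| Generalized cross-validation | $\phi=(1-\rho)^{-2}$ | 1 |
| Rice's function | $\phi=(1-2\rho)^{-1}$ | 0 |
| Iterated plug-in, raw residuals | $b=1$ | 2 |
| Iterated plug-in, HC2 | $b=(1-\rho)^{-1}$ | 1 |
| Iterated plug-in, HC3 | $b=(1-\rho)^{-2}$ | 0 |

### 2.3 Loss bounds and asymptotic optimality

All limits are taken as $n\to\infty$. We use the following conditions.

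**Condition (C.1)** $\max_s\|\mathbf K_{(s)}\|=O(1)$ *and* $\max_i\sigma_i=O(1)$.

**Condition (C.2)** *One of the following holds.*

*(a) The $\zeta_i$ have uniformly bounded sub-Gaussian norms, and $S_n=o(\xi_n)$.*

*(b) For some integer $G\ge1$, $\max_i\mathrm E\zeta_i^{4G}=O(1)$ and $S_n\xi_n^{-2G}\sum_sR_n^G(\mathbf w_s^o)\to0$.*

**Condition (C.3)** $\bar\rho=\max_{s,i}|\rho_i(\mathbf w_s^o)|\to0$.

Condition (C.2)(b) is the condition of Wan et al. (2010) used by Zhang and Wang, stated for standardized errors. Version (a) places no limit on how poor a candidate may be. Condition (C.3) requires no rate.

The first part of (C.1) holds for every design if the $q_s$ are bounded and the kernel is bounded, supported on $[-1,1]$, and bounded away from zero on $[-1/2,1/2]$. This follows from a classical covering argument (see Györfi et al., 2002). Split the window around a design point into $4^{q_s}$ cubes of side $h_s/2$. If a cube holds $m$ points, each has a kernel denominator at least a constant times $m$. Hence the column sums of $\mathbf K_{(s)}$ are bounded. Its row sums equal one, so its norm is bounded.

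For $t<1$, define

$$\Psi(t)=1+\frac{t^2}{4(1-t)}.$$

**Theorem 1** *Assume Conditions (C.1)–(C.3). The following hold uniformly over the solutions of a rule with index $\gamma$.*

*(i) If $\limsup\theta_n\le\theta$ and $\gamma\theta<1$, then*

$$\frac{L_n(\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal W}L_n(\mathbf w)}\le\Psi(\gamma\theta)+o_p(1).\tag{4}$$

*(ii) If $\gamma=0$, the loss ratio is $1+o_p(1)$. Under (C.2)(a), it is $1+O_p\{(S_n/\xi_n)^{1/2}+\bar\rho\}$.*

*If $b_1=2$, conclusion (ii) also holds for the $j$th iterate of (3), from any starting point, whenever $j\ge1+\log\{\max_sR_n(\mathbf w_s^o)/\xi_n\}$.*

For $\gamma<1$ one may always take $\theta=1$. If $\|\boldsymbol\mu\|^2=O(n)$, the last statement gives optimal weights after $O(\log n)$ quadratic programs.

Rice's function has two further advantages. Write

$$T^\dagger(\mathbf w)=\sum_i\frac{e_i^2(\mathbf w)}{1-2\rho_i(\mathbf w)},\qquad R_n^\dagger(\mathbf w)=\sum_i\frac{\mathrm Eu_i^2(\mathbf w)}{1-2\rho_i(\mathbf w)}.$$

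Since $\mathrm Ee_i^2=(1-2\rho_i)\sigma_i^2+\mathrm Eu_i^2$, we have $\mathrm ET^\dagger=R_n^\dagger+\sum_i\sigma_i^2$ exactly. Also, $e^2/d$ is jointly convex for $d>0$. Minimizing $T^\dagger$ over

$$\mathcal W^\dagger=\{\mathbf w\in\mathcal W:0\le\rho_i(\mathbf w)\le1/4\text{ for all }i\}$$

is therefore a convex program. For this program, Condition (C.3) can be dropped.

**Theorem 2** *Assume Conditions (C.1) and (C.2)(a), and let $\mathcal W^\dagger$ be nonempty. Any minimizer $\widehat{\mathbf w}$ of $T^\dagger$ over $\mathcal W^\dagger$ satisfies*

$$L_n(\widehat{\mathbf w})\le\big[1+O_p\{(S_n/\xi_n)^{1/2}\}\big]\min_{\mathbf w\in\mathcal W^\dagger}R_n^\dagger(\mathbf w).$$

*It is asymptotically optimal if some $\mathbf w^*\in\mathcal W^\dagger$ has $R_n(\mathbf w^*)/\xi_n\to1$ and $\max_i\rho_i(\mathbf w^*)\to0$.*

Thus only one nearly optimal average needs small leverages. The other candidates may have any bandwidths and any number of linear covariates.

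We next describe when the index is irrelevant. Let $N_n$ be the number of distinct matrices among the $\mathbf K_{(s)}$, and let $\bar\ell=\max_{s,i}K_{(s),ii}$.

**Condition (C.4)** *The $\sigma_i$ are bounded away from zero, $\max_sp_s=o(\xi_n)$, and $\mathrm{trace}(\mathbf K_{(s)})=O(\|\mathbf K_{(s)}\|_F^2)$ uniformly in $s$.*

The last requirement compares two usual measures of degrees of freedom. They are equal for the uniform kernel.

**Theorem 3** *Assume Conditions (C.1)–(C.4). Every solution of every rule is asymptotically optimal if*

$$N_n\bar\ell\to0\qquad\text{or}\qquad n\bar\ell^{\,3}N_n/\xi_n\to0.$$

*In particular, under (C.2)(a) it suffices that $\bar\ell=O(n^{-1/3})$.*

**Remark 1.** If $\bar\rho=O(n^{-1/2})$, then $\Delta_n=O(1)$ on $\mathcal W$, and the proof of Theorem 3 applies without (C.4). This confirms Zhang and Wang's statement about criterion (1) in their range of leverages, and extends it to every stationary point.

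**Remark 2.** Theorems 1 and 2 use the form of $\mathbf P_{(s)}$ only through $\max_s\|\mathbf P_{(s)}\|=O(1)$. They apply to any such linear estimators, including least squares and ridge regression.

## 3 Exact Losses under Structure Uncertainty

### 3.1 Data generation process

Let $y_i=\beta x_i+\epsilon_i$, where $x_i=\pm1$ with equal probabilities and $\epsilon_i\sim\mathrm N(0,1)$. We also observe covariates $z_{i0},\dots,z_{iJ}$, uniform on $[0,1]$. All these variables are independent, and risks are computed conditionally on the covariates.

Candidate $s\in\{0,\dots,J\}$ is linear in $x$ and nonparametric in $z_s$, so every candidate is correctly specified. We use the kernel of Zhang and Wang, $k(v)=\frac{15}{16}(1-v^2)^2$ on $[-1,1]$, for which $\nu=\int k^2/k(0)=16/21$.

Candidate 0 has bandwidth $h_0$. The others have bandwidth $h$, and hence typical leverage $\ell=k(0)/(nh)$. Assume

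$$\ell\log n\to0,\qquad n\ell^3\to\infty,\qquad J\ell\to\tau\in(0,\infty).\tag{5}$$

The total degrees of freedom of candidates $1,\dots,J$ are thus about $\tau n$. Put

$$\theta=\frac{\tau}{\tau+\nu},\qquad A=\frac{n\ell^2}{\theta},\qquad B=\frac{\int k^2}{h_0}.$$

Asymptotically, $A$ is the risk of the equally weighted average of candidates $1,\dots,J$, and $B$ is the risk of candidate 0.

### 3.2 Results

**Theorem 4** *Assume (5), $J=o(B)$ and $B=O(A)$. On a sequence of design events with probability tending to one, Conditions (C.1), (C.2)(a), (C.3) and (C.4) hold and $\theta_n\to\theta$.*

*(i) Suppose $B/A\to\lambda\in(0,\infty)$, and put $\kappa_+=\max(1-\gamma\theta,0)$. Uniformly over the solutions of a rule with index $\gamma$,*

$$\frac{L_n(\widehat{\mathbf w})}{\inf_{\mathcal W}L_n}\to1+\frac{\lambda(1-\kappa_+)^2}{(\lambda+\kappa_+)^2}\quad\text{in probability}.\tag{6}$$

*(ii) Suppose $B=o(A)$, and let $\widehat{\mathbf w}$ be a global minimizer of $T_\phi$. If $\gamma\theta<1$, it is asymptotically optimal. If $\gamma\theta>1$, its loss ratio is $\{1+o_p(1)\}A/B$. In both cases, minimizing $T_\phi$ over the vertices of $\mathcal W$ is asymptotically optimal.*

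When $\gamma\theta<1$, the choice $\lambda=1-\gamma\theta$ makes (6) equal to $\Psi(\gamma\theta)$. So (4) is attained for every $\theta\in(0,1)$. When $\gamma\theta\ge1$, the limit is $1+1/\lambda$, which is unbounded. Letting $\tau$ vary gives the answer to our question.

**Corollary 1** *Fix a rule with index $\gamma$. Consider the constants $c$ such that its solutions have loss ratio at most $c+o_p(1)$ in every sequence of PLM problems satisfying (C.1), (C.2)(a) and (C.3). If $\gamma<1$, the smallest such constant is $\Psi(\gamma)$. If $\gamma\ge1$, there is none. In particular, the rule is asymptotically optimal throughout this class if and only if $\gamma=0$.*

Theorem 3 is also sharp. Condition (5) lets $n^{1/3}\ell$ diverge arbitrarily slowly and lets $\tau$ be arbitrarily small, yet (6) exceeds one whenever $\gamma\ne0$.

For criterion (1), part (ii) gives a phase transition at $\tau=16/63$. For example, take $h_0=n^{-1/5}$ and $\ell=(\log n)^{-2}$, so that there are about $\tau\log^2n$ candidates. As $\tau$ crosses $16/63$, the loss jumps from order $n^{1/5}$ to order $n/\log^4n$. Model selection by the same criterion remains optimal.

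### 3.3 Comparison with other methods

**Jackknife averaging.** Suppose that, as in Hansen & Racine (2012), the weights minimize the squared norm of the average of the residual vectors with entries $e_i(\mathbf w_s^o)/\{1-\rho_i(\mathbf w_s^o)\}$. Appendix A.5 shows that (6) then holds with $\gamma=1$. Hence this method also has an unbounded worst-case loss ratio.

**Residuals from the largest linear model.** This is the variance estimate that Zhang and Wang adopt under structure uncertainty. It can fail with only two candidates.

Let all combinations of $x=\pm1$, $z_1\in\{-1,0,1\}$ and $z_2\in\{1/m,\dots,1\}$ occur equally often, with $m\to\infty$ and $m^2=O(n)$. Both candidates are linear in $x$. The first smooths over $z_1$ and the second over $(z_1,z_2)$, with bandwidth $1/m$. Their matrices are nested projections with constant diagonals, and their ranks are $4$ and $4+r$, where $r=3m-3$.

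Take standard normal errors and $\mu=g_1(z_1)+g_2(z_2)$, where $g_1\propto z_1^2-2/3$ and $g_2$ is centred. Scale them so that their sums of squares over the sample are $Mn$ and $Mr$, for a fixed $M>0$. With weight $t$ on the second candidate, the risk is $4+r\{M(1-t)^2+t^2\}$.

The mean squared residual of the linear model tends to $1+M$. Up to a term free of $t$, the plug-in criterion divided by $r$ therefore tends to $(1+M)\{(1-t)^2+2t\}$. This is minimized at $t=0$, so the loss ratio tends to $1+M$.

The example satisfies all six conditions of Zhang and Wang. The statement about the linear model in their Remark 2 therefore needs a further condition if the mean may vary with $n$. By Theorem 3, every rule in Table 1 is optimal here.

## 4 Concluding remarks

Averaged residuals remove the need for a trusted large model, but the way they are corrected for leverage matters. Under Conditions (C.1)–(C.3), the worst-case cost depends only on $\gamma$. Rice's function and the iterated HC3 plug-in have no first-order cost, and both can be computed by convex programming.

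Two limitations remain. First, our bandwidths are non-random, and the theorems do not cover bandwidths chosen from the same responses. Second, the loss is measured at the design points, as in Zhang & Wang (2019). The diagonal plays a different role in prediction at new points, where the best index may differ.

## Appendices

We drop the subscript $n$. The symbol $C$ denotes constants, and $R^+=R(\mathbf w)+R(\mathbf v)$. Let $\boldsymbol\Omega=\mathrm{diag}(\sigma_i^2)$, $\mathbf D(\mathbf w)=\mathrm{diag}\{\rho_i(\mathbf w)\}$ and $\mathbf m(\mathbf w)=\mathrm E\mathbf u(\mathbf w)$. Then

$$\mathbf u(\mathbf w)=\mathbf m(\mathbf w)+\mathbf P(\mathbf w)\boldsymbol\epsilon,\qquad R(\mathbf w)=\|\mathbf m(\mathbf w)\|^2+\|\mathbf P(\mathbf w)\boldsymbol\Omega^{1/2}\|_F^2.\tag{A.1}$$

By (C.1), $\max_s\|\mathbf P_{(s)}\|\le C_0$ for a constant $C_0$.

### A.1 Two lemmas

We use two published inequalities for $X=\mathbf c^{\mathrm T}\boldsymbol\zeta+\boldsymbol\zeta^{\mathrm T}\mathbf M\boldsymbol\zeta-\mathrm{trace}(\mathbf M)$. For sub-Gaussian $\zeta_i$, Hoeffding's inequality and the Hanson–Wright inequality (Rudelson & Vershynin, 2013, Theorem 1.1) give, for $\alpha>0$,

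$$\Pr\big[|X|>C\{(\|\mathbf c\|+\|\mathbf M\|_F)\sqrt\alpha+\|\mathbf M\|\alpha\}\big]\le4e^{-\alpha}.\tag{A.2}$$

Under bounded moments of order $4G$, Theorem 2 of Whittle (1960) gives

$$\mathrm E|X|^{2G}\le C(\|\mathbf c\|+\|\mathbf M\|_F)^{2G}.\tag{A.3}$$

For a non-random diagonal matrix $\boldsymbol\Gamma$, define

$$\begin{aligned}
X_1&=\mathbf u(\mathbf w)^{\mathrm T}\boldsymbol\Gamma\mathbf u(\mathbf v)-\mathrm E\{\mathbf u(\mathbf w)^{\mathrm T}\boldsymbol\Gamma\mathbf u(\mathbf v)\},\\
X_2&=\boldsymbol\epsilon^{\mathrm T}\mathbf D(\mathbf w)\mathbf u(\mathbf v)-\Delta(\mathbf w,\mathbf v),\\
X_3&=\boldsymbol\epsilon^{\mathrm T}\mathbf D(\mathbf w)\mathbf D(\mathbf v)\boldsymbol\epsilon-\Delta(\mathbf w,\mathbf v),\\
X_4&=\boldsymbol\epsilon^{\mathrm T}\boldsymbol\Gamma\{\mathbf u(\mathbf w)-\mathbf D(\mathbf w)\boldsymbol\epsilon\}.
\end{aligned}$$

Each has mean zero. Let $\Xi(\boldsymbol\Gamma)=\max_j\sup_{\mathbf w,\mathbf v\in\mathcal W}|X_j|/R^+$.

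**Lemma 1** *Assume (C.1) and $\|\boldsymbol\Gamma\|\le1$. Under (C.2)(a), for every $\alpha\ge S$,*

$$\Pr\big[\Xi(\boldsymbol\Gamma)>C\{(\alpha/\xi)^{1/2}+\alpha/\xi\}\big]\le Ce^{-\alpha}.$$

*Under (C.2)(b), $\Xi(\boldsymbol\Gamma)=o_p(1)$.*

*Proof.* For $r>0$, define a seminorm on $\mathbb R^S$ by

$$|\mathbf w|_r=\max\{\|\mathbf P(\mathbf w)\|/C_0,\ R^{1/2}(\mathbf w)/r\}.$$

Taking the diagonal of a matrix increases neither its operator norm nor its Frobenius norm. By (A.1), if $|\mathbf w|_r,|\mathbf v|_r\le1$, each $X_j$ has the form of $X$ with

$$\|\mathbf c\|+\|\mathbf M\|_F\le Cr,\qquad\|\mathbf M\|\le C.\tag{A.4}$$

For example, $X_2$ has $\mathbf c=\boldsymbol\Omega^{1/2}\mathbf D(\mathbf w)\mathbf m(\mathbf v)$ and $\mathbf M=\boldsymbol\Omega^{1/2}\mathbf D(\mathbf w)\mathbf P(\mathbf v)\boldsymbol\Omega^{1/2}$.

The $X_j$ are bilinear or linear in the weights and vanish on the null space of the seminorm. The unit ball has a $1/4$-net with at most $9^S$ points. The supremum of $|X_j|$ over pairs from the ball is at most twice its maximum over pairs from the net.

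For $l\ge1$, take $r^2=2^l\xi$ and apply (A.2) with $(l+5)\alpha$ in place of $\alpha$. Since $81^S\le e^{5\alpha}$, all four suprema are at most

$$C\big[r\{(l+5)\alpha\}^{1/2}+(l+5)\alpha\big]\le Cr^2\{(\alpha/\xi)^{1/2}+\alpha/\xi\},$$

except with probability $16e^{-l\alpha}$. Every pair in $\mathcal W$ lies in the unit ball for some $l$ with $R^+\ge r^2/2$. Summing the probabilities over $l$ proves the first claim.

For the second claim, $|X_j|$ is maximized over $\mathcal W^2$ at a pair of vertices. By (A.3) and (A.4), this maximum exceeds $\delta\xi$ with probability at most $C(\delta\xi)^{-2G}S\sum_sR^G(\mathbf w_s^o)$, which tends to zero. ∎

Under (C.2)(a), let $\eta=(S/\xi)^{1/2}+\bar\rho$. Under (C.2)(b), let $\eta\to0$ be a sequence such that $\Xi(\mathbf I)+\bar\rho=O_p(\eta)$. The bound on $X_1$ gives

$$\sup_{\mathbf w\in\mathcal W}|L(\mathbf w)/R(\mathbf w)-1|\le2\,\Xi(\mathbf I).\tag{A.5}$$

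Write $R_\gamma=R-\gamma\Delta$.

**Lemma 2** *Under (C.1)–(C.3), uniformly in $\mathbf w,\mathbf v\in\mathcal W$,*

$$F(\mathbf w,\mathbf v)=R_\gamma(\mathbf w,\mathbf v-\mathbf w)+O_p(\eta)R^+,\tag{A.6}$$

$$T_\phi(\mathbf w)=\|\boldsymbol\epsilon\|^2+R_\gamma(\mathbf w)+O_p(\eta)R(\mathbf w),\tag{A.7}$$

$$\widehat C(\mathbf v\mid\mathbf w)=\|\boldsymbol\epsilon\|^2+R(\mathbf v)+2(b_1-2)\Delta(\mathbf w,\mathbf v)+O_p(\eta)R^+.\tag{A.8}$$

*Proof.* Let unprimed quantities be evaluated at $\mathbf w$ and primed ones at $\mathbf v$. By Lemma 1 and $\Delta\le R$, the vectors $\mathbf u$, $\mathbf u'$, $\mathbf D\boldsymbol\epsilon$ and $\mathbf D'\boldsymbol\epsilon$ have squared norms $O_p(1)R^+$. If $\mathbf f$ and $\mathbf g$ are among these vectors, then $\bar\rho\sum_i|f_ig_i|=O_p(\eta)R^+$.

Substitute $e_i=\epsilon_i-u_i$ and expand $a$, $b$ and $\phi$. Up to remainders of the form just bounded,

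$$\begin{aligned}
\sum b(\rho_i)e_i^2\rho_i'&=\sum(\rho_i'\epsilon_i^2+b_1\rho_i\rho_i'\epsilon_i^2-2\rho_i'\epsilon_iu_i),\\
\sum a(\rho_i)e_iu_i'&=\sum(\epsilon_iu_i'+a_1\rho_i\epsilon_iu_i'-u_iu_i'),\\
\sum\phi(\rho_i)e_i^2&=\sum\{\epsilon_i^2-2\epsilon_i(u_i-\rho_i\epsilon_i)+u_i^2+\tfrac12\phi''(0)\rho_i^2\epsilon_i^2-4\rho_i\epsilon_iu_i\}.
\end{aligned}$$

By Lemma 1, the third line gives (A.7). Up to $O_p(\eta)R^+$, the first two lines equal

$$\boldsymbol\epsilon^{\mathrm T}\mathbf D'\boldsymbol\epsilon+(b_1-2)\Delta(\mathbf w,\mathbf v)\quad\text{and}\quad\boldsymbol\epsilon^{\mathrm T}\mathbf D'\boldsymbol\epsilon+a_1\Delta(\mathbf w,\mathbf v)-R(\mathbf w,\mathbf v).$$

Their difference is $R_\gamma(\mathbf w,\mathbf v)$. Subtracting the same difference at $\mathbf v=\mathbf w$ gives (A.6).

Finally, Lemma 1 gives $\|\mathbf e'\|^2=\|\boldsymbol\epsilon\|^2-2\boldsymbol\epsilon^{\mathrm T}\mathbf D'\boldsymbol\epsilon+R(\mathbf v)+O_p(\eta)R^+$. Adding twice the first line gives (A.8). ∎

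### A.2 Proof of Theorem 1

Use $R(\cdot,\cdot)$ as an inner product on $\mathbb R^S$ modulo its null space, with norm $|\cdot|$. Then $R_\gamma(\mathbf w,\mathbf v)=R(Q\mathbf w,\mathbf v)$ for a self-adjoint operator $Q$. Its spectrum lies between $1$ and $\kappa=1-\gamma\theta_n$, and $\kappa$ is bounded away from zero for large $n$.

Since $(Q-I)(Q-\kappa I)$ is negative semidefinite,

$$(1+\kappa)R_\gamma(\mathbf w)\ge|Q\mathbf w|^2+\kappa|\mathbf w|^2\ge2\sqrt\kappa\,|Q\mathbf w|\,|\mathbf w|.$$

This is a form of Kantorovich's inequality.

Let $\mathbf w^*$ minimize $R$ on $\mathcal W$, and let $\widehat{\mathbf w}$ be a solution. From $F(\widehat{\mathbf w},\mathbf w^*)\ge0$, (A.6) and $|\mathbf w^*|\le|\widehat{\mathbf w}|$, we obtain

$$\frac{2\sqrt\kappa}{1+\kappa}|Q\widehat{\mathbf w}|\,|\widehat{\mathbf w}|\le R_\gamma(\widehat{\mathbf w})\le|Q\widehat{\mathbf w}|\,|\mathbf w^*|+O_p(\eta)|\widehat{\mathbf w}|^2.$$

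Divide by $|Q\widehat{\mathbf w}|$, which is at least $\min(1,\kappa)|\widehat{\mathbf w}|$. This gives

$$R(\widehat{\mathbf w})\le\Big\{\frac{(1+\kappa)^2}{4\kappa}+O_p(\eta)\Big\}\xi=\{\Psi(\gamma\theta_n)+O_p(\eta)\}\xi.$$

The map $\theta\mapsto\Psi(\gamma\theta)$ is continuous and nondecreasing for $\theta\ge0$ with $\gamma\theta<1$. With (A.5), this proves (i) and (ii).

For the iteration, let $R_j$ be the risk at the $j$th iterate. Compare that iterate with $\mathbf w^*$ in (A.8), taking $b_1=2$. With probability tending to one, there is a $\delta=O_p(\eta)$ such that $R_j\le(1+\delta)\xi+\delta R_{j-1}$ for all $j$. When $\delta\le1/e$, it follows that

$$R_j\le\frac{1+\delta}{1-\delta}\,\xi+\delta e^{-(j-1)}\max_sR(\mathbf w_s^o).$$

For the stated values of $j$, the last term is at most $\delta\xi$. Now apply (A.5). ∎

### A.3 Proof of Theorem 2

Let $\boldsymbol\Lambda(\mathbf w)=\{\mathbf I-2\mathbf D(\mathbf w)\}^{-1}$. The identity $e_i^2-(1-2\rho_i)\epsilon_i^2=u_i^2-2\epsilon_i(u_i-\rho_i\epsilon_i)$ gives

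$$T^\dagger(\mathbf w)-\|\boldsymbol\epsilon\|^2-R^\dagger(\mathbf w)=X_1-2X_4,\tag{A.9}$$

with $\mathbf v=\mathbf w$ and $\boldsymbol\Gamma=\boldsymbol\Lambda(\mathbf w)$. The right side is linear in $\boldsymbol\Gamma$, and we control it by chaining.

On $\mathcal W^\dagger$, the matrices $\mathbf D(\mathbf w)$ lie in a ball of radius $1/4$ in a space of dimension at most $S$. Also,

$$\|\boldsymbol\Lambda(\mathbf w)-\mathbf I\|\le1,\qquad\|\boldsymbol\Lambda(\mathbf w)-\boldsymbol\Lambda(\mathbf v)\|\le8\|\mathbf D(\mathbf w-\mathbf v)\|.$$

So the matrices $\boldsymbol\Lambda(\mathbf w)$ have a $2^{-j}$-net with at most $2^{(j+3)S}$ elements. Telescoping along these nets yields

$$\boldsymbol\Lambda(\mathbf w)=\mathbf I+3\sum_{j\ge1}2^{-j}\boldsymbol\Gamma_j.$$

Here $\boldsymbol\Gamma_j$ belongs to a fixed set of at most $e^{6jS}$ diagonal matrices of norm at most one.

Apply Lemma 1 to each member of the $j$th set, with $\alpha=(6+M)jS$ and $M\ge1$. The exceptional probabilities sum to at most $Ce^{-M}$. Add the resulting bounds with weights $2^{-j}$, together with the bound for $\mathbf I$. This shows that (A.9) is $O_p\{(S/\xi)^{1/2}\}R(\mathbf w)$, uniformly on $\mathcal W^\dagger$.

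Since $R\le R^\dagger$ on $\mathcal W^\dagger$, we conclude that

$$R(\widehat{\mathbf w})\le R^\dagger(\widehat{\mathbf w})\le\big[1+O_p\{(S/\xi)^{1/2}\}\big]\min_{\mathcal W^\dagger}R^\dagger.$$

The loss bound follows from (A.5), which does not need (C.3). Optimality follows because $R^\dagger(\mathbf w^*)=\{1+o(1)\}\xi$. ∎

### A.4 Proof of Theorem 3

It suffices to show that $\sup_{\mathcal W}\Delta/R\to0$. The Cauchy–Schwarz inequality then gives $\Delta(\mathbf w,\mathbf v-\mathbf w)=o(R^+)$. So (A.6) holds with $\gamma$ replaced by zero and remainder $o_p(R^+)$, and the argument of Appendix A.2 applies.

For $\mathbf w\in\mathcal W$, let $\mathbf K(\mathbf w)=\sum_sw_s\mathbf K_{(s)}$. We have $\|\mathbf P_{(s)}-\mathbf K_{(s)}\|_F^2\le Cp_s=o(\xi)$. Hence, by (C.4),

$$\|\mathbf K(\mathbf w)\|_F^2\le CR(\mathbf w),\qquad\Delta(\mathbf w)\le C\|\mathrm{diag}\,\mathbf K(\mathbf w)\|_F^2+o(\xi).$$

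Merge equal smoothers to write $\mathbf K(\mathbf w)=\sum_{j\le N}\bar w_j\mathbf K_j$. Then

$$\|\mathrm{diag}\,\mathbf K(\mathbf w)\|_F^2\le N\bar\ell\sum_j\bar w_j^2\,\mathrm{trace}(\mathbf K_j)\le CN\bar\ell\sum_j\bar w_j^2\|\mathbf K_j\|_F^2\le CN\bar\ell\,\|\mathbf K(\mathbf w)\|_F^2.$$

The last step uses the nonnegativity of all entries. The left side is also at most $n\bar\ell^2$. Therefore

$$\sup_{\mathcal W}\Delta/R\le C\min(N\bar\ell,\ n\bar\ell^2/\xi)+o(1).$$

The minimum is at most the geometric mean $(n\bar\ell^3N/\xi)^{1/2}$, so either stated condition suffices. ∎

### A.5 Proof of Theorem 4

*Step 1: the smoothers.* Put $V=\int k^2/h=\nu n\ell$. The assumptions give $h=o(h_0)$, $h_0\to0$, $J^2=o(V)$, and $A\sim n\ell^2+V/J$.

Condition on $z_{is}$. The sums over $j\ne i$ of $k\{(z_{is}-z_{js})/h_s\}$ and of its square have means of order $nh_s\gg\log n$. By Bernstein's inequality and a union bound, both sums are $1+o_p(1)$ times their means, uniformly in $s$ and $i$.

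If $z_{is}\in[h_s,1-h_s]$, the means are $(n-1)h_s$ and $(n-1)h_s\int k^2$. The number of other indices $i$ is $O_p(nh_s)$, uniformly in $s$.

Let $\mathbf K_s^\circ$ be the off-diagonal part of $\mathbf K_{(s)}$. It follows that, uniformly in $s$,

$$\max_{i,j}K_{(s),ij}\le\frac{C+o_p(1)}{nh_s},\qquad\|\mathbf K_s^\circ\|_F^2=\{1+o_p(1)\}\frac{\int k^2}{h_s}.$$

Also, $\|\mathrm{diag}\,\mathbf K_{(s)}-\ell\mathbf I\|_F^2=o_p(n\ell^2)$ uniformly in $s\ge1$.

With probability tending to one, for all $s\ne s'$, the nonnegative inner product $\langle\mathbf K_s^\circ,\mathbf K_{s'}^\circ\rangle_F$ is at most

$$\frac C{n^2h_sh_{s'}}\sum_{i\ne j}k\Big(\frac{z_{is}-z_{js}}{h_s}\Big)k\Big(\frac{z_{is'}-z_{js'}}{h_{s'}}\Big).$$

By independence, this expression has expectation at most $C$. So the inner products with $s,s'\ge1$ sum to $O_p(J^2)=o_p(V)$. Those involving candidate 0 sum to $O_p(J)=o_p\{(BV)^{1/2}\}$. Hence, uniformly in $\mathbf w\in\mathbb R^{J+1}$,

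$$\Big\|\sum_sw_s\mathbf K_s^\circ\Big\|_F^2=\{1+o_p(1)\}U(\mathbf w),\qquad U(\mathbf w)=Bw_0^2+V\sum_{s\ge1}w_s^2.\tag{A.10}$$

*Step 2: the risk.* Let $t=\sum_{s\ge1}w_s$ and $\mathbf w^\perp=(w_s-t/J)_{s\ge1}$. We have $\|\mathbf P_{(s)}-\mathbf K_{(s)}\|_F\le C$, $\|\mathrm{diag}\,\mathbf K_{(0)}\|_F^2=o_p(B)$, and $Jn\ell^2=O(V)$. Step 1 and the Cauchy–Schwarz inequality therefore give

$$\Big\|\mathbf P(\mathbf w)-\ell t\mathbf I-\sum_sw_s\mathbf K_s^\circ\Big\|_F^2=o_p(1)U(\mathbf w).$$

There is no bias, because $\mathbf P_{(s)}\mathbf x=\mathbf x$. Define $R^0(\mathbf w)=Bw_0^2+At^2+V\|\mathbf w^\perp\|^2$. Uniformly on $\mathbb R^{J+1}$,

$$R(\mathbf w)=\{1+o_p(1)\}R^0(\mathbf w),\qquad\Delta(\mathbf w)=\theta At^2+o_p(1)R^0(\mathbf w).\tag{A.11}$$

The bilinear versions follow by polarization. In particular, $\theta_n\to\theta$ and $\xi=\{1+o_p(1)\}AB/(A+B)\gg J$. This verifies (C.2)(a). Condition (C.1) holds by the covering argument, and (C.4) follows from Step 1.

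For (C.3), Hoeffding's inequality, given the $z_{is}$, shows that

$$\max_{s,i}|(\mathbf K_{(s)}\mathbf x)_i|=O_p\{(\ell\log n)^{1/2}\}=o_p(1).$$

So the entries of $\widetilde{\mathbf P}_{(s)}$ are uniformly $O_p(1/n)$. The column sums of $\mathbf K_{(s)}$ are bounded, so the same is true of the entries of $\mathbf P_{(s)}-\mathbf K_{(s)}$. Thus $\bar\rho=O_p(\ell)$.

On design events of probability tending to one, the $o_p(1)$ terms above are bounded by a deterministic null sequence. We apply Lemmas 1 and 2 along any sequence of designs in these events. Such sequences also supply the non-random designs needed for Corollary 1.

*Step 3: part (i).* Put $\kappa=1-\gamma\theta$ and $t^*=\lambda/(\lambda+\kappa_+)$. Let $\mathbf v$ give weight $1-t^*$ to candidate 0 and $t^*/J$ to each other candidate. For a solution $\widehat{\mathbf w}$, put $Y=V\|\widehat{\mathbf w}^\perp\|^2/A$. Dividing $F(\widehat{\mathbf w},\mathbf v)\ge0$ by $A$ and using (A.6) and (A.11), we get

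$$\{\kappa\hat t-\lambda(1-\hat t)\}(t^*-\hat t)-Y\ge-o_p(1)(1+Y).\tag{A.12}$$

If $\kappa\ge0$, the first term equals $-(\kappa+\lambda)(\hat t-t^*)^2$. If $\kappa<0$, then $t^*=1$ and the first term is at most $-\lambda(\hat t-t^*)^2$. In both cases $Y\to0$ and $\hat t\to t^*$ in probability. Hence

$$R(\widehat{\mathbf w})/A\to\lambda(1-t^*)^2+t^{*2},\qquad\xi/A\to\lambda/(1+\lambda).$$

The ratio of these limits is the right side of (6), and (A.5) transfers it to the losses.

*Step 4: part (ii).* Here $\xi=\{1+o_p(1)\}B$. By (A.7) and (A.11), uniformly on $\mathcal W$,

$$T_\phi(\mathbf w)-\|\boldsymbol\epsilon\|^2=B(1-t)^2+\kappa At^2+V\|\mathbf w^\perp\|^2+o_p(1)R^0(\mathbf w).\tag{A.13}$$

If $\kappa<0$, compare $\widehat{\mathbf w}$ with the point where $t=1$ and $\mathbf w^\perp=\mathbf 0$. This gives $|\kappa|(1-\hat t^2)+Y=o_p(1)(1+Y)$. So $R(\widehat{\mathbf w})=\{1+o_p(1)\}A$.

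If $\kappa>0$, compare $\widehat{\mathbf w}$ with $\mathbf w_0^o$. This first gives $R^0(\widehat{\mathbf w})=O_p(B)$, so $\hat t\to0$. The same comparison then gives $A\hat t^2+V\|\widehat{\mathbf w}^\perp\|^2=o_p(B)$. So $R(\widehat{\mathbf w})=\{1+o_p(1)\}B$.

Finally, (A.13) equals $\{1+o_p(1)\}B$ at vertex 0 and $\{1+o_p(1)\}V$ at every other vertex. Since $B=o(V)$, selection picks candidate 0 with probability tending to one. The three claims now follow from (A.5). ∎

*The jackknife claim of Section 3.3.* Let $\mathbf D_s=\mathbf D(\mathbf w_s^o)$. The jackknife criterion is the residual sum of squares for averages of the matrices

$$\mathbf P_s^{\mathrm J}=(\mathbf I-\mathbf D_s)^{-1}(\mathbf P_{(s)}-\mathbf D_s).$$

These matrices have zero diagonals and bounded norms, and they reproduce $\mathbf x$. Uniformly in $s$, they satisfy $\|\mathbf P_s^{\mathrm J}-\mathbf K_s^\circ\|_F\le O_p(\ell)\|\mathbf K_s^\circ\|_F+C$.

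Since $J\ell^2\to0$ and $J=o(V)$, (A.10) shows that their risk is $\{1+o_p(1)\}U(\mathbf w)$. This is asymptotically equivalent to $R^0(\mathbf w)-\theta At^2$. Its minimum over $\mathcal W$ has order $A\gg J$, so Lemma 2 applies to this family with $a=b=1$. It yields (A.12) with $\kappa=1-\theta$, and Step 3 gives (6) with $\gamma=1$. ∎
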